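# A Dual Sampler for Linear Predictors: Posterior Sampling at Almost the Cost of Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

L2-regularized empirical risk can be minimized by randomized coordinate descent (RCD) on the primal or on the dual problem. Csiba and Richtárik bounded the total arithmetic cost of both methods, and showed that either bound can be far smaller than the other. We study the corresponding question for *sampling* from the Bayesian posterior. Here the Gibbs sampler plays the part of primal RCD, while the dual problem has no evident probabilistic meaning. We construct a dual sampler. For any data matrix, any convex $\beta$-smooth losses and an isotropic Gaussian prior, it returns a sample within total variation $\epsilon$ in $T_D^{1+1/k}\mathcal L^{O(k)}$ expected real-arithmetic operations. Here $T_D$ is the bound for non-accelerated dual RCD with importance sampling, $k$ is any positive integer, and $\mathcal L$ is logarithmic in $1/\epsilon$ and the problem parameters. No warm start is needed. In particular, if $\beta$, the prior variance and the norms of the examples are bounded, the cost is almost linear in the number of nonzeros of the data, to inverse-polynomial accuracy. The proof rests on a new transport inequality for the dual variables.

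## 1 Introduction

Primal RCD trains a linear predictor by visiting one feature at a time. Dual RCD [20, 21] visits one example at a time. Csiba and Richtárik [12] compared the two by total arithmetic cost. Consider a data matrix $\mathbf X\in\mathbb R^{d\times n}$, $\beta$-smooth losses and a regularization constant $\lambda$. Up to logarithms, their bounds under importance sampling are

$$
T_P=\|\mathbf X\|_0+\frac{\beta}{\lambda n}\sum_{i=1}^d\|\mathbf X_{i:}\|_0\|\mathbf X_{i:}\|^2,\qquad
T_D=\|\mathbf X\|_0+\frac{\beta}{\lambda n}\sum_{j=1}^n\|\mathbf X_{:j}\|_0\|\mathbf X_{:j}\|^2, \tag{1}
$$

where $\|\cdot\|_0$ counts nonzeros. For dense examples of unit norm, with $\beta=1$, $\lambda=1/n$ and $n\ge d$, we get $T_P\asymp n^2$ and $T_D\asymp nd$.

Bayesian inference for the same model asks for a sample from the posterior in place of its mode. The primal half of the comparison survives. Ascolani, Lavenant and Zanella [1] proved that the random-scan Gibbs sampler contracts relative entropy at the rate at which primal RCD contracts suboptimality.

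The published bounds we know of are far from $T_D$ in the worst case. Finite-sum samplers [7, 15] use $\tilde O(n+\kappa\sqrt{nd})$ component queries, and the condition number $\kappa$ is of order $n$ in the setting above. Accelerated full-gradient samplers such as [8] retain a factor $\sqrt\kappa$. Subpolynomial dependence on $d$ is known for the query complexity of well-conditioned targets [19]. The classical data augmentation chains are tied to particular losses [2, 16], and the probit chain can need order $n$ passes, up to logarithms, on imbalanced data [2].

### 1.1 Contributions

We show that the posterior can be sampled at cost $T_D^{1+o(1)}$, to inverse-polynomial accuracy and for polynomially bounded parameters (Theorem 3). The assumptions are those of [12]: the losses are convex and $\beta$-smooth, and the data are arbitrary. The bound counts all arithmetic, including the burn-in.

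The sampler keeps one dual variable per example. It replaces most losses by their tangents, and retains a small random subset whose distribution is determined by the duality gaps. It then calls itself on that subset.

The analysis has two new parts. The first is a transport inequality (Theorem 1), which shows that subsampling does not make the chain sticky, however ill-conditioned the posterior is. The second is a primal-dual potential, which shows that good dual variables can be found from a cold start (Theorem 2).

Several ideas are borrowed. Subsampling through auxiliary variables is due to Maclaurin and Adams [18], and its Poisson form to Zhang and De Sa [22]. The outer loop is the proximal sampler [9, 15]. The proof of Theorem 1 uses stochastic localization [10, 13], a coupling in the style of [17], and the moment argument of [14]. See [4] for earlier uses of symmetry in variance bounds.

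## 2 The Sampling Problem

Let $\mathbf X$ have no zero rows or columns, and let the losses $\phi_j:\mathbb R\to\mathbb R$ be convex with $\beta$-Lipschitz derivatives. For $\vartheta>0$, we wish to sample from the density proportional to

$$
e^{-\vartheta P(w)},\qquad P(w)=\frac1n\sum_{j=1}^n\phi_j(\langle\mathbf X_{:j},w\rangle)+\frac\lambda2\|w\|^2 . \tag{2}
$$

The Bayesian posterior is the case $\vartheta=n$. We charge one operation for a real arithmetic operation or elementary function, for an evaluation of $\phi_j$ or $\phi_j'$, and for a uniform or Gaussian random number.

An *$\eta$-instance* is a density $\pi\propto e^{-U}$ with

$$
U(w)=\tfrac12\|w\|^2-\langle b,w\rangle+\sum_{j=1}^n f_j(\langle a_j,w\rangle),
$$

where $\|a_j\|=1$ and each $f_j$ is convex and $\eta$-smooth. Its *size* is $M=\sum_j\|a_j\|_0$. When we discuss an instance, $n$ and $d$ refer to that instance.

Scaling $w$ by $\sqrt{\vartheta\lambda}$ brings (2) to this form, with the $j$th loss having smoothness $\kappa_j=\beta\|\mathbf X_{:j}\|^2/(\lambda n)$. Split that loss into $\lceil\kappa_j\rceil$ equal parts. The result is a **1-instance of size at most $T_D$**.

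For a point $w$ we write $t_j=\langle a_j,w\rangle$ and $\alpha_j=f_j'(t_j)$. For a second point $\bar w$ we write $\bar t_j$ and $\bar\alpha_j$. We put

$$
m_j=\mathbb E_\pi t_j,\qquad c_j=\mathbb E_\pi\alpha_j,\qquad s_j^2=\operatorname{Var}_\pi\alpha_j .
$$

The Bregman divergence is $D_f(s,t)=f(s)-f(t)-f'(t)(s-t)$, and $\nu(F)$ denotes $\int F\,d\nu$.

**Conventions.** We fix an integer $\ell$, larger than a suitable absolute constant, and consider instances with

$$
n,\ d,\ 1/\eta\le e^{\sqrt\ell},\qquad \|\nabla U(0)\|\le B,\qquad 1\le B\le e^{\ell^2}. \tag{3}
$$

A quantity is *negligible*, written $\mathrm{neg}$, if it is at most $e^{-c\ell}$ for an absolute constant $c>0$. It stays negligible when multiplied by $e^{O(\sqrt\ell\log\ell)}$. We write $x\lesssim y$ for $x\le\ell^{O(1)}y+\mathrm{neg}$. The algorithms use

$$
\delta=\ell^{-C},\qquad p=\eta/\delta,\qquad r=20\ell,\qquad J=\ell^3,
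$$

where $C$ is a large absolute constant. The exponents hidden in $\lesssim$ do not depend on $C$.

## 3 The Dual Sampler

### 3.1 Thinning the examples

Consider an $\eta$-instance with $\eta\le\delta$, so that $p\le1$. The dual state is a vector of *centers* $z\in\mathbb R^n$, which represents the dual variables $f_j'(z_j)$. The duality gap of example $j$ is $g_j(t)=D_{f_j}(t,z_j)$. Up to a constant,

$$
U(w)=U_0(w)+\sum_jg_j(t_j),\qquad U_0(w)=\tfrac12\|w\|^2-\Big\langle b-\sum_jf_j'(z_j)a_j,\,w\Big\rangle .
$$

Split each gap into two *halves* $h=(j,\pm)$, by setting $g_h(t)=g_j(t)\mathbf 1\{\pm(t-z_j)>0\}$. A half inherits $a_j$, $t_j$ and $z_j$ from its example. Let $[t]$ be the projection of $t$ onto $[z_j-r,z_j+r]$, and define

$$
q_h(t)=p-g_h([t]),\qquad e_h(t)=g_h(t)-g_h([t]),\qquad \psi_h=-\log q_h+e_h/q_h .
$$

Since $g_h([t])\le\eta r^2/2\le p/2$, we have $p/2\le q_h\le p$. Differentiating, and using $(g_h')^2\le2\eta g_h$, gives

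$$
\psi_h'=g_h'/q_h,\qquad g_h''/p\le\psi_h''\le6\delta\quad\text{a.e.} \tag{4}
$$

> **Algorithm 1: One thinning step**
>
> **Input:** centers $z$ and a point $w$.
>
> 1. For every half $h$, independently draw $N_h\sim\mathrm{Poisson}(q_h(t_h))$.
> 2. Return $w^+$ drawn from the density $Q_N(x)\propto\exp\big(-U_0(x)-\sum_hN_h\psi_h(\langle a_h,x\rangle)\big)$.

An example appears in $Q_N$ with probability at most $2p$. If all the $e_h$ vanished, Algorithm 1 would be an exact two-block Gibbs step for $\pi$. With poor centers it is not exact, and the analysis accounts for this.

### 3.2 Updating the dual variables

> **Algorithm 2: Sampling an $\eta$-instance**
>
> 1. Set $z=0$.
> 2. Repeat $J$ times:
>    - Run $2\ell+1$ independent chains. Each starts from $\mathcal N(0,\mathbf I)$ and makes $J$ steps of Algorithm 1 with centers $z$.
>    - From the endpoint of each chain, compute the candidates $\hat z_j=t_j-\frac2pg_j'(t_j)$.
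>    - Replace each $z_j$ by the median of its $2\ell+1$ candidates.
> 3. Run one more such chain and return its endpoint.

The small pull toward the old center compensates for the influence that example $j$ would have had on the sample if it had been retained.

### 3.3 Recursion

> **Algorithm 3: The sampler $\mathcal A_i$ for a 1-instance**
>
> 1. Coordinates that occur in no $a_j$ are independent Gaussians. Sample and remove them. Stop if no coordinates remain.
> 2. Start from $w\sim\mathcal N(0,\mathbf I)$. Repeat $\lceil J/\eta\rceil$ times: draw $y\sim\mathcal N(w,\eta\mathbf I)$, and then draw a new $w$ from the density proportional to $\exp\big(-U(w)-\|w-y\|^2/(2\eta)\big)$.
> 3. Return $w$.

After scaling by $\sqrt{1+1/\eta}$, the density in step 2 is an $\eta$-instance. For $i\ge1$ we sample it by Algorithm 2, using $\mathcal A_{i-1}$ for the draws from $Q_N$. The two halves of a retained example are merged into one loss. For $i=0$ we take $\eta=1/(2n)$ and use rejection sampling, as described in the Appendix.

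A routine that holds the bound $B$ in (3) passes the bound $e^{2\ell}B$ to its subroutine. If this bound is violated, or if some $N_h$ exceeds $\ell$, the routine aborts and returns $0$.

## 4 A Transport Inequality for the Dual Variables

Algorithm 1 moves slowly if the counts $N$ reveal much about $w$. With good centers, the information that they carry is roughly $p^{-1}\sum_js_j^2a_ja_j^\top$. This matrix can be far larger than the prior precision. It is also not bounded by the Hessian of $U$, since a loss may be linear almost everywhere that $\pi$ has mass.

Our first theorem removes this obstacle. It says that fluctuating dual variables confine the posterior much as curvature would.

**Theorem 1 (Transport inequality).** *Let $\pi$ be an $\eta$-instance satisfying (3), with $\eta\le\ell^{-2}$. For every probability measure $\mu$ there is a coupling of $w\sim\mu$ and $\bar w\sim\pi$ such that*

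$$
\mathbb E\sum_j\Big[(\alpha_j-\bar\alpha_j)^2+\big((\bar\alpha_j-c_j)^2+s_j^2\big)\min\{1,(t_j-\bar t_j)^2\}\Big]\lesssim\eta\,\mathrm{KL}(\mu\|\pi).
$$

## 5 Iteration Complexity and Total Arithmetic Complexity

### 5.1 Number of iterations

**Theorem 2 (Number of thinning steps).** *Let $\pi$ be an $\eta$-instance satisfying (3), with $\eta\le\delta$, and suppose that all draws from $Q_N$ are exact. Then Algorithm 2 makes $O(\ell^7)$ thinning steps, and the total variation distance between its output and $\pi$ is negligible. Except with negligible probability, all counts are at most $\ell$, and every $Q_N$ is a 1-instance whose gradient at the origin has norm at most $e^{2\ell}B$.*

### 5.2 Average cost of a single iteration

A thinning step reads the instance once and creates a subproblem with $n'$ losses and size $M'$. Examples are retained independently, so, whatever the history,

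$$
\mathbb E M'\le2pM,\qquad \mathbb E[n'M']\le4p^2nM+2pM. \tag{5}
$$

Up to powers of $\ell$, one level of Algorithm 3 therefore creates $1/\eta$ subproblems, each $1/\eta$ times smaller. These two factors cancel.

### 5.3 Total complexity

**Theorem 3 (Complexity of the dual sampler).** *Let $\mathbf X$ have no zero rows or columns, let the $\phi_j$ be convex and $\beta$-smooth, and let $\lambda,\vartheta>0$ and $\epsilon\in(0,1)$. Put*

$$
\mathcal L=\log\Big(3+\frac{T_D}{\epsilon}\Big(1+\frac\vartheta\lambda\|\nabla P(0)\|^2\Big)\Big).
$$

*For every integer $k\ge1$, a sample within total variation $\epsilon$ of (2) can be drawn in*

$$
T_D^{\,1+1/k}\,\mathcal L^{O(k)}
$$

*expected operations, in the cost model of Section 2. The constant in $O(k)$ is absolute.*

Optimizing over $k$ gives $T_D\,\mathcal L^{O(1)}\exp\big(O(\sqrt{\log T_D\,\log\mathcal L})\big)$. This is $T_D^{1+o(1)}$ whenever $\mathcal L=T_D^{o(1)}$. The temperature enters only through $\mathcal L$.

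## 6 The Face-Off

Charge a Gibbs update of feature $i$ the $\|\mathbf X_{i:}\|_0$ entries that it reads. The contraction rate in [1] then gives, up to logarithms, the cost

$$
\|\mathbf X\|_0\Big(1+\frac{\beta}{\lambda n}\max_i\|\mathbf X_{i:}\|^2\Big).
$$

This is the bound of [12] for primal RCD with uniform sampling. It equals $T_P$ when the features have equal norms. For such data, the quantities (1) therefore compare the two samplers just as they compare the two optimizers, up to the overhead in Theorem 3.

### 6.1 Normalized data

Take $\lambda=1/n$ and $\vartheta=n$, so that the prior is standard Gaussian. Suppose that $\beta\le1$ and $\|\mathbf X_{:j}\|\le1$. Then $T_D\le2\|\mathbf X\|_0$, and the dual sampler runs in almost linear time. This covers logistic, probit, Huber and smoothed hinge losses with $\beta\le1$. It places no condition on the labels or on the correlations between features.

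### 6.2 A matrix on which the gap is real

In the same setting, let $2\le d\le n$, $\mathbf X_{ij}=d^{-1/2}$ and $\phi_j(t)=t^2/2$. The posterior precision is $\mathbf I+(n/d)\mathbf 1\mathbf 1^\top$. Each coordinate has variance at least $1/2$, and conditional variance at most $d/n$.

Every serial sampling selects some coordinate with probability at most $1/d$. Using that coordinate as a test function shows that the Gibbs sampler has spectral gap at most $2/n$. It thus reads at least $n^2/2$ entries per relaxation time, whereas $T_D=2nd$.

## 7 Conclusions and Extensions

The advantage of dual over primal coordinate methods is not confined to optimization. For smooth convex losses and an isotropic Gaussian prior, posterior sampling obeys the dual bound up to a subpolynomial factor.

The result is a complexity theorem. Its logarithmic factors are large, and we report no experiments. We have not reduced the overhead to a polylogarithm. We have also not matched the *accelerated* dual rate, which is better than $T_D$ when the $\kappa_j$ are large.

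## References

[1] F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[2] F. Ascolani, G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[4] F. Barthe, B. Klartag. Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*, 2020.

[5] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.

[6] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[8] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

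[9] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[10] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[11] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*, 2017.

[12] D. Csiba, P. Richtárik. Coordinate descent face-off: primal or dual? arXiv:1605.08982.

[13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[14] D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 2021.

[15] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[16] H. Lee, K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

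[17] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.

[18] D. Maclaurin, R. Adams. Firefly Monte Carlo: exact MCMC with subsets of data. *UAI*, 2014.

[19] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[20] Z. Qu, P. Richtárik, T. Zhang. Randomized dual coordinate ascent with arbitrary sampling. arXiv:1411.5873.

[21] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[22] R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

---

# APPENDIX

## Standard Facts

Let $\nu\propto e^{-V}\mathbf 1_{\mathcal K}$, where $V$ is 1-strongly convex with Lipschitz gradient, and $\mathcal K$ is closed and convex with nonempty interior. We use three facts, which follow from their smooth versions by approximation.

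**(F1)** [3, 6] We have $\operatorname{Var}_\nu F\le\nu\big(\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle\big)$. The marginal of $\nu$ along a unit vector is 1-strongly log-concave. It has variance at most 1, and deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

**(F2)** [5, 11] For every $\mu$ there is a coupling of $w\sim\mu$ and $\bar w\sim\nu$ with $\mathbb E D_V(w,\bar w)\le\mathrm{KL}(\mu\|\nu)$.

**(F3)** [3] For any 1-strongly log-concave $\nu$, we have $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)\le\mu\big(\|\nabla\log\frac{d\mu}{d\nu}\|^2\big)$.

A *modification* of an $\eta$-instance $\pi$ is a measure

$$
\nu\propto\pi(w)\,e^{\langle v,w\rangle-w^\top\mathbf Hw/2}\,\mathbf 1_{\mathcal K}(w),\qquad \mathbf H\succeq0.
$$

Since $D_{f_j}(t,\bar t)\ge(f_j'(t)-f_j'(\bar t))^2/(2\eta)$, fact (F2) gives a coupling with

$$
\mathbb E\big[\|w-\bar w\|^2_{\mathbf I+\mathbf H}+\eta^{-1}\|\alpha-\bar\alpha\|^2\big]\le2\,\mathrm{KL}(\mu\|\nu). \tag{6}
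$$

Let $\mathbf A$ have columns $a_j$, and let $\mathbf D=\mathrm{Diag}(f_j''(t_j))$. Then $\mathbf D\mathbf A^\top(\mathbf I+\mathbf A\mathbf D\mathbf A^\top)^{-1}\mathbf A\mathbf D\preceq\mathbf D\preceq\eta\mathbf I$. So (F1) gives

$$
\operatorname{Var}_\nu F(\alpha)\le\eta\,\mathbb E_\nu\|\nabla F(\alpha)\|^2. \tag{7}
$$

Write $s_j(\nu)^2=\operatorname{Var}_\nu\alpha_j$. As $f_j'$ is $\eta$-Lipschitz, $s_j(\nu)\le\eta$. Finally, for $\eta\le1$, fact (F3) gives

$$
\mathrm{KL}(\mathcal N(0,\mathbf I)\|\pi)\le B^2+n^2. \tag{8}
$$

Throughout, $I_j=[m_j-\ell,m_j+\ell]$ and $\mathcal B=\{w:t_j\in I_j\text{ for all }j\}$. By (F1), $\pi(\mathcal B)\ge1-2ne^{-\ell^2/2}$.

## Proof of Theorem 1

We begin with two lemmas. The first follows the method of [14].

**Lemma 4.** *Let $\zeta\in\mathbb R^n$ be a random vector with finite moments, such that $\operatorname{Var}F(\zeta)\le2\eta\,\mathbb E\|\nabla F(\zeta)\|^2$ for all polynomials $F$. Put $\Gamma(\zeta)=\sum_j\zeta_j^2a_ja_j^\top$ and $\Gamma=\mathbb E\Gamma(\zeta)$. Except with negligible probability,*

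$$
\tfrac12\Gamma-\eta\ell^3\mathbf I\preceq\Gamma(\zeta)\preceq\tfrac32\Gamma+\eta\ell^3\mathbf I .
$$

*Proof.* Let $v_j=(\Gamma+\eta\ell^3\mathbf I)^{-1/2}a_j$ and $S=\sum_j\zeta_j^2v_jv_j^\top$. Then $\mathbb ES\preceq\mathbf I$ and $\|v_j\|^2\le1/(\eta\ell^3)$. Let $\bar S$ be an independent copy of $S$, and put $Z=S-\bar S$. Summing over the $2n$ partial derivatives gives

$$
\sum(\partial Z)^2\preceq\frac4{\eta\ell^3}(S+\bar S).
$$

Let $q\in\{\ell,\ell+1\}$ be odd, so that $\mathbb EZ^q=0$. In an eigenbasis of $Z$, the entries of $\partial(Z^q)$ are those of $\partial Z$ multiplied by divided differences of $x^q$. Hence $\|\partial(Z^q)\|_F^2\le2q^2\operatorname{tr}((\partial Z)^2Z^{2q-2})$. The variance inequality tensorizes. Applying it to every entry of $Z^q$ gives

$$
\mathbb E\operatorname{tr}Z^{2q}\le\frac{16q^2}{\ell^3}\,\mathbb E\operatorname{tr}\big((S+\bar S)Z^{2q-2}\big).
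$$

Write $\|Y\|_q=(d^{-1}\mathbb E\operatorname{tr}|Y|^q)^{1/q}$. Jensen's inequality gives $\|S-\mathbb ES\|_{2q}\le\|Z\|_{2q}$. By Hölder's inequality,

$$
\|Z\|_{2q}^2\le32q^2\ell^{-3}\|S\|_q\le32q^2\ell^{-3}(1+\|Z\|_{2q}).
$$

Thus $\|Z\|_{2q}\le1/10$. By Markov's inequality, the operator norm of $S-\mathbb ES$ exceeds $1/2$ with probability at most $d\,5^{-2q}$. ∎

**Lemma 5.** *Every modification $\nu$ of $\pi$ satisfies*

$$
\operatorname{Cov}(\nu)\preceq3\mathbf S^{-1},\qquad \mathbf S=\mathbf I+\frac1{\eta\ell^3}\sum_js_j(\nu)^2a_ja_j^\top .
$$

*Proof.* Let $w,\bar w\sim\nu$ be independent. Put $y=(w+\bar w)/2$ and $x=(w-\bar w)/2$, so that $\operatorname{Cov}(\nu)=2\,\mathbb Exx^\top$. Given $y$, the density of $x$ is proportional to

$$
\exp\Big(-\|x\|^2_{\mathbf I+\mathbf H}-\sum_j\sigma_j(\langle a_j,x\rangle)\Big)\mathbf 1\{y\pm x\in\mathcal K\},
$$

where $\sigma_j(t)=f_j(\langle a_j,y\rangle+t)+f_j(\langle a_j,y\rangle-t)$ is even and convex.

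Define an even convex function $\chi_j$ by $\chi_j(0)=\chi_j'(0)=0$ and

$$
\chi_j''(t)=\ell^{-1}|\sigma_j'(t)|\,\mathbf 1\{|t|\le\ell\}.
$$

Because $\sigma_j'$ is nondecreasing, $\chi_j'\le\sigma_j'$ on $[0,\infty)$. So $\sigma_j-\chi_j$ is nondecreasing in $|t|$.

Now condition also on the variables $(\sigma_j-\chi_j)(\langle a_j,x\rangle)+E_j$, where the $E_j$ are independent standard exponentials. In the conditional density of $x$, this replaces $\sigma_j$ by $\chi_j$ and restricts $\langle a_j,x\rangle$ to a symmetric interval. That density is log-concave and even, so its mean is zero. Applying (F1) and averaging gives

$$
\mathbb Exx^\top\preceq\mathbb E\Big(2\mathbf I+\sum_j\chi_j''(\langle a_j,x\rangle)a_ja_j^\top\Big)^{-1}. \tag{9}
$$

Put $\zeta_j=\sigma_j'(\langle a_j,x\rangle)=\alpha_j-\bar\alpha_j$. Except with negligible probability, $|\langle a_j,x\rangle|\le\ell$ for all $j$. In that case $|\zeta_j|\le2\eta\ell$, and so $\chi_j''\ge\zeta_j^2/(\eta\ell^3)$.

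By (7), Lemma 4 applies to $\zeta$, and $\mathbb E\zeta_j^2=2s_j(\nu)^2$. The matrix inverted in (9) therefore dominates $\mathbf S$, except with negligible probability. It always dominates $2\mathbf I$. Since $\mathbf S\preceq(1+n)\mathbf I$, the lemma follows. ∎

We turn to the theorem. Let $H=\mathrm{KL}(\mu\|\pi)$, which we may assume finite.

**Step 1: Reduction to bounded ranges.** Given $w$, run the following perceptron iteration from $x=\mathbb E_\pi w$. While some $j$ has $|\langle a_j,w-x\rangle|>2\ell$, take the least such $j$ and add $\pm\ell a_j$ to $x$, with the sign of $\langle a_j,w-x\rangle$.

The point $x^*=\mathbb E_\pi w+w-\operatorname{proj}_{\mathcal B}w$ satisfies $|\langle a_j,w-x^*\rangle|\le\ell$ for all $j$. Each step therefore lowers $\|x-x^*\|^2$ by at least $\ell^2$. So there are at most $\operatorname{dist}(w,\mathcal B)^2/\ell^2$ steps. By (6), $\mathbb E_\mu\operatorname{dist}(w,\mathcal B)^2\le4H+\mathrm{neg}$.

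Let $\omega$ be the list of signed indices used. Compare its law with the distribution that gives mass $(1-e^{-\ell})(2ne^{\ell})^{-i}$ to each list of length $i$. This bounds the Shannon entropy of $\omega$ by $8H/\ell+\mathrm{neg}$. Writing $\mu_\omega$ for $\mu$ conditioned on $\omega$, we obtain

$$
\mathbb E\,\mathrm{KL}(\mu_\omega\|\pi)=H+\operatorname{Entropy}(\omega)\le2H+\mathrm{neg}.
$$

Couplings can be mixed, so it suffices to treat each $\mu_\omega$. Hence we assume from now on that, under $\mu$, every $t_j$ lies in a fixed interval of length $4\ell$.

**Step 2: Distant examples.** Let $G$ be the set of indices whose interval meets $I_j$. Suppose that $j\notin G$, and that its interval lies to the right of $I_j$. The other side is symmetric. Under any coupling,

$$
\mathbb E(\alpha_j-\bar\alpha_j)^2\ge\mathbb E\big(f_j'(m_j+\ell)-\bar\alpha_j\big)_+^2\ge s_j^2-\mathrm{neg}.
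$$

By (6), it follows that $\sum_{j\notin G}\big(s_j^2+\mathbb E_\mu(\alpha_j-c_j)^2\big)\lesssim\eta H$. This bounds the terms with $j\notin G$ in the theorem under *every* coupling.

**Step 3: Stability of the mean.** Let $\hat\pi$ be $\pi$ conditioned on the event that $|t_j-m_j|\le5\ell$ for all $j\in G$. This event carries $\mu$, so $\mathrm{KL}(\mu\|\hat\pi)\le H$. On it, $|\alpha_j-c_j|\le1$ for $j\in G$. Put

$$
G'=\{j\in G:s_j\ge e^{-\ell}\},\qquad \mathbf G=\mathbf I+\eta^{-1}\sum_{j\in G'}s_j^2a_ja_j^\top,
$$

$$
\pi_{\tau,y}\propto\hat\pi(w)\exp\big(\langle y,\mathbf G^{1/2}w\rangle-\tau\|w\|_{\mathbf G}^2/2\big).
$$

Call $\nu=\pi_{\tau,y}$ *good* if $s_j(\nu)\ge s_j/2$ for all $j\in G'$. We claim that there is $\Theta=\ell^{O(1)}$ such that, for good $\nu$ and all $\nu^*$,

$$
\|\operatorname{mean}(\nu^*)-\operatorname{mean}(\nu)\|_{\mathbf G}^2\le\Theta\,\mathrm{KL}(\nu^*\|\nu). \tag{10}
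$$

Let $\Delta$ be the difference of the means, and assume that $H^*=\mathrm{KL}(\nu^*\|\nu)$ is finite. For $\theta\in[0,1]$, let $\nu_\theta$ be the linear exponential tilt of $\nu$ with mean $\operatorname{mean}(\nu)+\theta\Delta$. Put $\Phi(\theta)=\mathrm{KL}(\nu_\theta\|\nu)$. The standard properties of exponential families give

$$
\Phi(0)=\Phi'(0)=0,\qquad \Phi(\theta)\le H^*,\qquad \Phi''(\theta)=\Delta^\top\operatorname{Cov}(\nu_\theta)^{-1}\Delta.
$$

So $\Phi''(\theta)\le2H^*$ for some $\theta$. For this $\theta$, Lemma 5 gives

$$
\|\Delta\|^2+\frac1{\eta\ell^3}\sum_js_j(\nu_\theta)^2\langle a_j,\Delta\rangle^2\le6H^* .
$$

By (6), $\sum_j(s_j(\nu_\theta)-s_j(\nu))^2\le2\eta H^*$. Also $|\langle a_j,\Delta\rangle|\le10\ell$ for $j\in G'$. Since $s_j\le2s_j(\nu)$, these three bounds give (10).

**Step 4: Coupled localizations.** Let $m(\tau,y)=\mathbf G^{1/2}\operatorname{mean}(\pi_{\tau,y})$ and $T=1/(\Theta\ell^3)$. Draw $w\sim\mu$, and let $Y_\tau$ equal $\tau\mathbf G^{1/2}w$ plus an independent Brownian motion. In its own filtration, $Y$ satisfies

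$$
dY_\tau=(m(\tau,Y_\tau)+v_\tau)\,d\tau+d\mathsf B_\tau
$$

for an adapted process $v$ and a Brownian motion $\mathsf B$. Let $\mu_T$ be the law of $w$ given $Y_{[0,T]}$. The chain rule and Girsanov's formula give

$$
\tfrac12\,\mathbb E\int_0^T\|v_\tau\|^2d\tau+\mathbb E\,\mathrm{KL}(\mu_T\|\pi_{T,Y_T})\le H. \tag{11}
$$

The map $m(\tau,\cdot)$ is Lipschitz by (F1). Let $\bar Y$ solve $d\bar Y_\tau=m(\tau,\bar Y_\tau)d\tau+d\mathsf B_\tau$, with $\bar Y_0=0$ and the same $\mathsf B$. Then $\bar\pi_\tau=\pi_{\tau,\bar Y_\tau}$ is the stochastic localization of $\hat\pi$. In particular, $\mathbb E\bar\pi_T=\hat\pi$. For bounded $F>0$,

$$
\frac{d\bar\pi_\tau(F)}{\bar\pi_\tau(F)}=\big\langle\mathbf G^{1/2}\big(\operatorname{mean}(\bar\pi_\tau^F)-\operatorname{mean}(\bar\pi_\tau)\big),d\mathsf B_\tau\big\rangle,\qquad \bar\pi^F_\tau\propto F\bar\pi_\tau .
$$

Apply this to the functions $F=(\alpha_j-c_j\pm s_j)^2+s_j^2$ with $j\in G'$. Initially $\bar\pi_0(F)\in[2.99s_j^2,3.01s_j^2]$. Stop when some $\bar\pi_\tau(F)$ leaves $[2.9s_j^2,3.1s_j^2]$.

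Until then, adding and subtracting the two functions for $j$ gives $\bar\pi_\tau((\alpha_j-c_j)^2)\ge0.9s_j^2$ and $|\bar\pi_\tau(\alpha_j-c_j)|\le0.05s_j$. So $\bar\pi_\tau$ is good.

As $e^{-2\ell}\le F\le5$, we have $\mathrm{KL}(\bar\pi_\tau^F\|\bar\pi_\tau)\le3\ell$. By (10), the stopped process $\log\bar\pi_\tau(F)$ has quadratic variation at most $3\ell\Theta T=3/\ell^2$ on $[0,T]$. The exponential martingale inequality and a union bound now show that the event

$$
\mathcal G=\{\bar\pi_\tau\text{ is good for all }\tau\le T\}
$$

fails with negligible probability.

Write $\Delta Y=Y_\tau-\bar Y_\tau$ and $\Delta m=m(\tau,Y_\tau)-m(\tau,\bar Y_\tau)$. The symmetrized relative entropy between $\pi_{\tau,Y_\tau}$ and $\bar\pi_\tau$ equals $\langle\Delta Y,\Delta m\rangle$. On $\mathcal G$, inequality (10) therefore gives

$$
\|\Delta m\|^2\le\Theta\,\mathrm{KL}(\pi_{\tau,Y_\tau}\|\bar\pi_\tau)\le\Theta\langle\Delta Y,\Delta m\rangle .
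$$

Hence $\|\Delta m\|\le\Theta\|\Delta Y\|$. Since $\Theta T\le1$, Grönwall's inequality yields

$$
\mathrm{KL}(\pi_{T,Y_T}\|\bar\pi_T)\le\Theta\|Y_T-\bar Y_T\|^2\le e^2\int_0^T\|v_\tau\|^2d\tau\qquad\text{on }\mathcal G .
$$

Given the paths, use (6) to couple $\mu_T$ with $\pi_{T,Y_T}$, and the latter with $\bar\pi_T$. Gluing these couplings and using (11), we obtain $w\sim\mu$ and $\bar w\sim\hat\pi$ with

$$
\mathbb E\big[\big(T\|w-\bar w\|_{\mathbf G}^2+\eta^{-1}\|\alpha-\bar\alpha\|^2\big)\mathbf 1_{\mathcal G}\big]=O(H). \tag{12}
$$

**Step 5: Conclusion.** Change $\bar w$ on an event of negligible probability so that its law is $\pi$. By (7) and Lemma 4, except with negligible probability,

$$
\sum_{j\in G'}\big((\bar\alpha_j-c_j)^2+s_j^2\big)a_ja_j^\top\preceq\eta\ell^3\mathbf G .
$$

Outside the exceptional events, (12) now bounds the terms with $j\in G'$, and also the terms $(\alpha_j-\bar\alpha_j)^2$ for all $j\in G$. The remaining terms with $j\in G\setminus G'$ have expectation at most $2e^{-2\ell}$ each.

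For $j\in G$, the exceptional events contribute a negligible amount by Cauchy–Schwarz, since $|\alpha_j-c_j|\le1$ and $\bar\alpha_j-c_j$ has bounded fourth moment. Step 2 covers $j\notin G$. ∎

## Proof of Theorem 2

We first define the error of the centers. Call $j$ *far* if $|z_j-m_j|>10\ell$, and put

$$
\xi_j=\big(|f_j'(z_j)-c_j|-6s_j\big)_+,\qquad \Lambda_j(t)=\min_{s\in I_j}D_{f_j}(s,t),
$$

$$
\Xi=\frac1\eta\sum_j\big(\xi_j^2+s_j^2\mathbf 1\{j\text{ far}\}\big),\qquad \Lambda=\sum_j\Lambda_j(z_j),\qquad \mathcal E=\Xi+\Lambda .
$$

For a half $h=(j,\pm)$, define $\Lambda_h$ in the same way from $g_h$. The minimum is attained at the point of $I_j$ nearest to $t$. Hence $\Lambda_j=\Lambda_{(j,+)}+\Lambda_{(j,-)}$, and

$$
\Lambda_h(t)=\int_{m_j+\ell}^\infty(g_h'(t)-g_h'(s))_+\,ds+\int_{-\infty}^{m_j-\ell}(g_h'(s)-g_h'(t))_+\,ds. \tag{13}
$$

We have $|g_j'(\bar t_j)|\le|\bar\alpha_j-c_j|+6s_j+\xi_j$ and $|g_j'(t_j)|\le|g_j'(\bar t_j)|+|\alpha_j-\bar\alpha_j|$. So, for every $\mu$, the coupling of Theorem 1 gives

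$$
\mathbb E\sum_j\big(g_j'(t_j)^2+g_j'(\bar t_j)^2\big)\min\{1,(t_j-\bar t_j)^2\}\lesssim\eta\,(\mathrm{KL}(\mu\|\pi)+\Xi), \tag{14}
$$

$$
\mathbb E_\mu\sum_jg_j'(t_j)^2\,\mathbf 1\{|t_j-m_j|>2\ell\text{ or }j\text{ far}\}\lesssim\eta\,(\mathrm{KL}(\mu\|\pi)+\Xi). \tag{15}
$$

For (15), note that $|t_j-m_j|>2\ell$ forces $|t_j-\bar t_j|\ge1$, outside the negligible event $\bar t_j\notin I_j$. For far $j$, the quantity $\mathbb E(\bar\alpha_j-c_j)^2=s_j^2$ is included in $\eta\Xi$.

Now consider one thinning step from $w\sim\mu$, with fixed centers. Let $\mu^+$ be the law of the output. Let $\pi_{\mathcal B}$ be $\pi$ conditioned on $\mathcal B$. Let $\Pi_N$ be the posterior law of $w$ given the counts $N$, under the prior $\pi_{\mathcal B}$. Put

$$
H=\mathrm{KL}(\mu\|\pi),\qquad H^+=\mathrm{KL}(\mu^+\|\pi),\qquad R=\mathbb E\,\mathrm{KL}(\Pi_N\|Q_N).
$$

Expectations over $N$ refer to its actual law, generated from $\mu$. We will use the Poisson identity

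$$
\mathbb E[N_hF(N)\mid w]=q_h(t_h)\,\mathbb E[F(N+1_h)\mid w]. \tag{16}
$$

**Lemma 6.** *If $H<\infty$, then $H^++R\lesssim\delta(H+\mathcal E)$.*

*Proof.* Since $g_h+q_h=p+e_h$, there are constants $Z_N$ such that

$$
\pi(w)\,\mathbb P(N\mid w)=Z_NQ_N(w)e^{W_N(w)},\qquad W_N=\sum_h\Big(\frac{N_h}{q_h}-1\Big)e_h .
$$

Let $\rho$ and $\rho_{\mathcal B}$ be the laws of $N$ generated from $\mu$ and from $\pi_{\mathcal B}$. Data processing gives

$$
H^+\le\mathbb E\Big[\log\frac{\rho(N)}{Z_N}-Q_N(W_N)\Big].
$$

Bayes' rule gives

$$
\mathrm{KL}(\Pi_N\|Q_N)=\Pi_N(W_N)+\log\frac{Z_N}{\pi(\mathcal B)\rho_{\mathcal B}(N)} .
$$

Adding these, we find

$$
H^++R\le\mathrm{KL}(\rho\|\rho_{\mathcal B})+\mathbb E\,\Pi_N(W_N)-\mathbb E\,Q_N(W_N)+\mathrm{neg}. \tag{17}
$$

The right side is finite, because the intensities lie in $[p/2,p]$, the $e_h$ grow at most quadratically, and the moments of $Q_N$ grow polynomially in $N$. We bound its three terms in turn.

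*(i) The first term.* We have $\mathrm{KL}(\mathrm{Poisson}(q)\|\mathrm{Poisson}(\bar q))\le(q-\bar q)^2/\bar q$. Since $g_h'$ is monotone,

$$
|q_h(t)-q_h(\bar t)|\le\min\{2r,|t-\bar t|\}\max\{|g_h'(t)|,|g_h'(\bar t)|\}.
$$

Use the coupling in (14), changed on a negligible event so that $\bar w\sim\pi_{\mathcal B}$. The Poisson divergences are bounded, so this change costs a negligible amount. Joint convexity of relative entropy gives

$$
\mathrm{KL}(\rho\|\rho_{\mathcal B})\lesssim\delta(H+\Xi).
$$

*(ii) The second term.* We have $\Pi_{N+1_h}\propto q_h\Pi_N$. By (16),

$$
\mathbb E\,\Pi_N(W_N)=\sum_h\mathbb E\Big[\Big(\frac{q_h(t_h)}{\Pi_N(q_h)}-1\Big)\Pi_N(e_h)\Big]\le\frac2p\sum_h\mathbb E\big[\Pi_N(p-q_h)\,\Pi_N(e_h)\big].
$$

On $I_j$, the function $e_h$ vanishes unless $j$ is far. For $t\in I_j$, convexity gives

$$
p-q_h(t)\le\min\{\eta r^2/2,\ r|g_h'(t)|\},\qquad e_h(t)\le g_h(t)\le\Lambda_h(z_j)+2\ell|g_h'(t)| .
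$$

Put $\tilde\mu=\mathbb E\,\Pi_N$. By Cauchy–Schwarz,

$$
\mathbb E\,\Pi_N(W_N)\le\delta r^2\Lambda+\frac{4r\ell}p\sum_{j\text{ far}}\mathbb E_{\tilde\mu}\,g_j'(t_j)^2 .
$$

Data processing gives $\mathrm{KL}(\tilde\mu\|\pi)\le\mathrm{KL}(\rho\|\rho_{\mathcal B})+\mathrm{neg}$. By (15) and part (i), $\mathbb E\,\Pi_N(W_N)\lesssim\delta(H+\mathcal E)$.

*(iii) The third term.* Let $\nu_h$ and $\nu_h^*$ be the marginals of $Q_N$ and $Q_{N+1_h}$ along $a_h$. Thus $\nu_h^*\propto e^{-\psi_h}\nu_h$. Because $g_h$ is one-sided, $q_h$ attains its minimum wherever $e_h>0$. So (16) gives

$$
-\mathbb E\,Q_N(W_N)\le\sum_h\mathbb E[\nu_h(e_h)-\nu_h^*(e_h)].
$$

Take a right half. Left halves are symmetric. By (F3) and (4), $W_2(\nu_h,\nu_h^*)\le\frac2p\nu_h((g_h')^2)^{1/2}$. Since $e_h$ is convex,

$$
\nu_h(e_h)-\nu_h^*(e_h)\le\frac2p\,\nu_h\big((g_h')^2\mathbf 1\{t>z_j+20\ell\}\big)^{1/2}\,\nu_h\big((g_h')^2\big)^{1/2}.
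$$

If the mean of $\nu_h$ is at most $z_j+19\ell$, this is negligible, by (F1) and the bound $g_h'(t)\le\eta(t-z_j)_+$. Otherwise $\nu_h(t>z_j+18\ell)\ge1/2$. As $(g_h')^2$ is nondecreasing, the right side is then at most

$$
\frac4p\,\nu_h\big((g_h')^2\mathbf 1\{t>z_j+18\ell\}\big).
$$

If $|t-z_j|>18\ell$, then $|t-m_j|>2\ell$ or $j$ is far. Applying (15) to $\mu^+$ gives $-\mathbb E\,Q_N(W_N)\lesssim\delta(H^++\Xi)$.

Substitute the three bounds into (17). For large $C$, the multiple of $H^+$ can be absorbed into the left side. ∎

The next lemma explains the form of the candidates in Algorithm 2.

**Lemma 7.** *The candidates computed from $w^+$ satisfy $\mathbb E\sum_j\Lambda_j(\hat z_j)\le4R+2\delta\Lambda$.*

*Proof.* Apply (F2) to $\Pi_N$, with reference measure $Q_N$. The measure $\Pi_N$ is carried by $\mathcal B$, and $D_{\psi_h}\ge D_{g_h}/p$ by (4). Hence

$$
\mathrm{KL}(\Pi_N\|Q_N)\ge\frac1p\sum_hN_hQ_N(\Lambda_h).
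$$

By (16), it follows that $\sum_h\mathbb E\,\nu_h^*(\Lambda_h)\le2R$. It remains to show, for each $N$ and $h$, that

$$
\mathbb E_{t\sim\nu_h}\Lambda_h(\hat z_j)\le2\nu_h^*(\Lambda_h)+2\delta\Lambda_h(z_j). \tag{18}
$$

Take a right half and drop the indices. Then $g'\ge0$ and $g'(z)=0$. By (13), $\Lambda_h(\hat z)$ depends only on $g'(\hat z)$. If $t\le z$, then $\hat z\le z$ and $g'(\hat z)=0$. So we may take $\hat z=t-\frac2pg'(t)$, with $g$ the right half. By (13), it suffices to prove, for every $\gamma\ge0$, that

$$
\mathbb E_\nu(\gamma-g'(\hat z))_+\le\nu^*\big((\gamma-g')_+\big)+2\delta\gamma,\qquad
\mathbb E_\nu(g'(\hat z)-\gamma)_+\le2\,\nu^*\big((g'-\gamma)_+\big). \tag{19}
$$

We use the fact that a nondecreasing likelihood ratio implies stochastic domination.

For the first inequality, note that $g'(\hat z)\ge(1-2\delta)g'(t)$. Hence $(\gamma-g'(\hat z))_+\le(\gamma-g'(t))_++2\delta\gamma$. The claim follows because $\nu$ dominates $\nu^*$.

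For the second, let $F=(g'-\gamma)_+$ and $u=2\gamma/p$. The function $F$ is nondecreasing and $\eta$-Lipschitz, and $F(\hat z)\le F(t-u)$. Put

$$
\nu_1\propto e^{-ut}\nu,\qquad \nu_2\propto\exp\Big(-\frac2p\int_{-\infty}^tF\Big)\nu_1 .
$$

By 1-strong log-concavity, $\nu_1$ dominates the law of $t-u$ under $\nu$. Also $\nu_1$ dominates $\nu_2$. Finally, $\nu^*$ dominates $\nu_2$, because $\psi'\le\frac2p(\gamma+F)$.

Write $\nu_2=e^{-V}$. Integration by parts gives $\nu_2(V')=0$ and $\nu_1(V')=\frac2p\nu_1(F)$. Since $V'(t)-t$ is nondecreasing, the mean of $\nu_1$ exceeds that of $\nu_2$ by at most $\frac2p\nu_1(F)$. The monotone coupling then gives $\nu_1(F)-\nu_2(F)\le2\delta\,\nu_1(F)$. Consequently,

$$
\mathbb E_\nu F(\hat z)\le\nu_1(F)\le2\nu_2(F)\le2\nu^*(F).
$$

This proves (19), and hence (18). ∎

We now prove the theorem. Fix the centers at the start of a round. By (8) and Lemma 6, the last step of each chain satisfies

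$$
H^++R\lesssim\delta\mathcal E, \tag{20}
$$

since $2^{-J}(B^2+n^2)$ is negligible.

Let $z^+$ be the vector of medians. By Hoeffding's inequality, except with negligible probability, the law of each candidate $\hat z_j$ gives mass at least $1/4$ to both $(-\infty,z_j^+]$ and $[z_j^+,\infty)$. In that case $F(z_j^+)\le4\,\mathbb EF(\hat z_j)$ for every nonnegative $F$ that is first nonincreasing and then nondecreasing. We apply this to the three parts of $\mathcal E$.

1. Lemma 7 gives $\Lambda^+\le16R+8\delta\Lambda$.

2. We have $|f_j'(\hat z_j)-c_j|\le(1+2\delta)|\alpha_j-c_j|+2\delta|f_j'(z_j)-c_j|$. Under the coupling (6) for $\mu^+$, this gives $\xi_j^+\le5\,\mathbb E|\alpha_j-\bar\alpha_j|+8\delta\xi_j$. Hence $\eta^{-1}\sum_j(\xi_j^+)^2\lesssim H^++\delta\Xi$.

3. Suppose that $|\hat z_j-m_j|>10\ell$ while $|t_j-m_j|\le2\ell$. Then $|g_j'(t_j)|>4\ell p$ and $|\alpha_j-c_j|\le3\ell\eta$. This forces $\xi_j\ge p$, and so $s_j\le\eta\le\delta\xi_j$. By Theorem 1,
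$$
\sum_js_j^2\mathbf 1\{|z_j^+-m_j|>10\ell\}\le4\sum_j\big(s_j^2\,\mathbb P(|t_j-m_j|>2\ell)+\delta^2\xi_j^2\big)\lesssim\eta(H^++\delta\Xi).
$$

Together with (20), these bounds give $\mathcal E^+\lesssim\delta\mathcal E$. We fix $C$ so large that this implies

$$
\mathcal E^+\le\tfrac12\mathcal E+\mathrm{neg}.
$$

By (6) and (8), $\|\mathbb E_\pi w\|^2\le2(B^2+n^2)$. So at $z=0$ we have $\mathcal E\le B^2e^{O(\sqrt\ell)}$. After $J$ rounds, $\mathcal E$ is negligible, except with negligible probability. Then (20) and Pinsker's inequality show that the output of the last chain is within negligible total variation distance of $\pi$.

It remains to check the subproblems. As $p\le1$, all counts are at most $\ell$, except with negligible probability. By (4), the retained losses are then 1-smooth.

As long as the medians have behaved as above, every iterate has relative entropy at most $B^2e^{O(\sqrt\ell)}$ with respect to $\pi$. By (6) and Markov's inequality, all iterates have norm at most $e^\ell B$, except with negligible probability. Each candidate lies between $t_j$ and $z_j$, so $|z_j|\le e^\ell B$ throughout. The potential of $Q_N$ has gradient

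$$
\nabla U(0)+\sum_h\big(N_h\psi_h'(0)-g_h'(0)\big)a_h
$$

at the origin. Its norm is at most $B+4n\max_j|z_j|\le e^{2\ell}B$. ∎

## Proof of Theorem 3

Form the 1-instance of Section 2. It has $n,d\le M\le T_D$, and we may take $B=1+\sqrt{\vartheta/\lambda}\,\|\nabla P(0)\|$. We may assume that $k\le1+\log T_D$, since larger $k$ gives no better bound. Set

$$
\ell=\lceil C_0\mathcal L^2\rceil,\qquad \eta=\min\{n^{-1/k},\ell^{-C}\},
$$

where $C_0$ is a large absolute constant. Run $\mathcal A_k$, using this $\eta$ at all levels $i\ge1$.

The number of losses and the dimension never increase. The bound $B$ is multiplied by $e^{2\ell}$ at most $2k+1$ times, and $k\le\sqrt\ell$. So every instance that is passed on satisfies (3).

**The outer loop.** Step 2 of Algorithm 3 is the proximal sampler. For a 1-strongly log-concave target, each exact iteration divides the relative entropy by at least $(1+\eta)^2$ [9]. By (8), its final error is negligible. By (6) and Markov's inequality, all the points $y$ have norm at most $e^\ell B$, except with negligible probability. In that case the outer loop does not abort.

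**Level zero.** Here we must sample an $\eta$-instance with $\eta=1/(2n)$. The map $x\mapsto x-\nabla U(x)$ is a contraction with factor $1/2$. So $O(\ell^2)$ iterations find a point $x$ with $\|\nabla U(x)\|\le1$. Propose $w\sim\mathcal N(x-\nabla U(x),\mathbf I)$, and accept it with probability

$$
\exp\Big(-\sum_jD_{f_j}(\langle a_j,w\rangle,\langle a_j,x\rangle)\Big).
$$

An accepted point has exactly the required law. The sum in the exponent has expectation at most $n\eta=1/2$, so the acceptance probability is at least $e^{-1/2}$. Thus $\mathcal A_0$ costs $nM\ell^{O(1)}$ operations in expectation.

**Accuracy.** Let $\epsilon_i$ be the largest total variation error of $\mathcal A_i$ on the instances that can be passed to it. Then $\epsilon_0$ is negligible. The sampler $\mathcal A_{i+1}$ calls $\mathcal A_i$ at most $\ell^{O(1)}/\eta$ times. Replace these calls one at a time by exact draws, and apply Theorem 2. This gives

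$$
\epsilon_{i+1}\le\mathrm{neg}+\ell^{O(1)}\eta^{-1}\epsilon_i .
$$

Since $\eta^{-k}\le n\ell^{Ck}$, we get $\epsilon_k\le n\ell^{O(k)}\cdot\mathrm{neg}$. This is negligible, and it is at most $\epsilon$ when $C_0$ is large.

**Cost.** Suppose that $\mathcal A_i$ costs at most $x_iM+y_inM$ in expectation, on any instance with $n$ losses and size $M$. An evaluation of a thinned loss or its derivative takes $O(1)$ operations and evaluations of the parent loss. A thinning step, apart from its recursive call, costs $M\ell^{O(1)}$. The bounds (5) hold whether or not earlier calls were accurate. Hence, for some $L=\ell^{O(1)}$, we may take

$$
x_0=0,\qquad y_0=L,\qquad x_{i+1}=L(\eta^{-1}+x_i+y_i),\qquad y_{i+1}=L\eta\,y_i .
$$

It follows that $y_k=L^{k+1}\eta^k$ and $x_k\le(3L)^{k+1}/\eta$. For the top instance, $n\eta^k\le1$. The expected cost is therefore at most

$$
M\,n^{1/k}\,\ell^{O(k)}\le T_D^{\,1+1/k}\,\mathcal L^{O(k)}. \qquad ∎
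$$
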